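# RATE OF CONVERGENCE OF THE SECOND-ORDER GRADIENT PROJECTION METHOD AND ITS UNIFORM CLOSENESS TO STEEPEST DESCENT

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

We deal with the problem
$$x^*\in\operatorname{Arg\,min}\{f(x):x\in Q\},\tag{1.1}$$
where $Q$ is a nonempty closed convex subset of a real Hilbert space $H$ (for example, of $R^n$), and $f$ is a convex function on $H$ whose gradient is Lipschitz with constant $L>0$. The set of solutions is denoted by $X^*$ and the projection onto $Q$ by $\pi_Q$. Antipin [1, Theorem 4] proved that the trajectories of the system
$$\mu\ddot x+\beta\dot x+x=\pi_Q(x-\alpha\nabla f(x))\tag{1.2}$$
converge to solutions if $H=R^n$, $f\in C^2$, $X^*\ne\emptyset$, and $\mu<\beta^2/(1+\alpha L)$. That theorem gives no rate of convergence.

Here we assume that $\alpha>0$, $\beta>0$, $\mu\ge0$, and impose the weaker condition
$$\mu\,\alpha L<4\beta^2\ \text{ if }\ \mu\le\beta^2,\qquad \mu\,(\alpha L)^2<4\beta^2\ \text{ if }\ \mu>\beta^2.\tag{1.3}$$
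Under (1.3) we show that the residual of the method, velocity included, can never grow by more than a constant factor. Moreover, for all time the trajectory stays within a constant multiple of its initial residual from a curve of steepest descent. These constants depend only on $\mu/\beta^2$ and $\alpha L$. If $X^*\ne\emptyset$, then the residual and the error in the goal function at the projected point are $o(1/t)$, and in $R^n$ the trajectory has finite length. Our integral estimates of the residual cannot be improved, up to constants, in either finite or infinite dimension.

## 2. THE RESIDUAL OF THE CONTINUOUS GRADIENT PROJECTION METHOD

If $Q=H$, then (1.2) is the heavy ball equation. Its mechanical energy decreases, and for solvable problems weak convergence holds with any positive parameters [2]. With a constraint, the force $\pi_Q(x-\alpha\nabla f(x))-x$ is in general not potential, and for large $\alpha L$ its negative need not be monotone.

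Attouch and Alvarez [3] proved weak convergence for (1.2) when $\beta^2>2\mu$ and $\alpha L\le2$. The work closest to ours is that of Boţ and Csetnek [4]. They treated the range $\beta^2>4\mu/(4-\alpha L)$, $\alpha L\le2$, as well as large steps under a condition of Antipin's type, and showed that the residual is square integrable and tends to zero. These ranges lie within (1.3). For the first-order system ($\mu=0$) see [1, 5] and the survey [6], which gives the rate $o(t^{-1/2})$ for the residual and $O(1/t)$ for the goal function, both for restricted steps. Finite length of second-order trajectories was obtained in [7] under the Kurdyka–Łojasiewicz property and restrictions on the parameters. Rates for a modified equation with quadratic or strongly convex $f$ are given in [8].

For steepest descent itself much more is known. Its bounded curves in $R^n$ have finite length [9, 10], as do the proximal gradient iterations with short steps for solvable problems [11], and its possible rates are described in [12]. We are not aware of corresponding results for the constrained system (1.2) with $\mu>0$ and a general convex $f$.

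By passing to the time $t/\beta$ and the function $\alpha f$, we may and do assume that $\alpha=\beta=1$. The letters $\mu$ and $L$ now stand for $\mu/\beta^2$ and $\alpha L$, so that (1.2) and (1.3) become
$$\mu\ddot x+\dot x+x=\pi_Q(x-\nabla f(x)),\qquad t\ge0,\tag{2.1}$$
$$\mu L<4\ \text{ if }\ \mu\le1,\qquad \mu L^2<4\ \text{ if }\ \mu>1.\tag{2.2}$$
The point $x(0)\in H$ is arbitrary, and so is $\dot x(0)$ when $\mu>0$. Since the right-hand side is Lipschitz, there is a unique global trajectory. Along it we put
$$g=\nabla f(x),\qquad y=\pi_Q(x-g),\qquad w=y-x=\mu\ddot x+\dot x,\qquad p=-w-g,$$
and we call $\sigma=|\dot x|+|w|$ the *residual*. The letters $C$ and $c$ denote positive constants depending only on $\mu$ and $L$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2=L^2(0,\infty;H)$.

The curves $g,y,w,p$ are locally Lipschitz, and their derivatives are bounded almost everywhere by $C|\dot x|$. The projection is characterized by the variational inequality
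$$\langle p,z-y\rangle\le0\quad\text{for all }z\in Q.\tag{2.3}$$
Take $z=y(\tau)$ with $\tau$ on either side of $t$, and recall the inequality $L\langle\nabla f(x_1)-\nabla f(x_2),x_1-x_2\rangle\ge|\nabla f(x_1)-\nabla f(x_2)|^2$. Passing to the limit in difference quotients, we find that almost everywhere
$$\langle p,\dot y\rangle=0,\qquad\langle\dot p,\dot y\rangle\ge0,\qquad\langle\dot g,\dot x\rangle\ge|\dot g|^2/L.\tag{2.4}$$

All our results rest on the following estimate, which does not require problem (1.1) to be solvable.

**Theorem 1.** *Assume that*

*(i) $Q$ is nonempty, closed and convex;*

*(ii) $f$ is convex, and $\nabla f$ is Lipschitz on $H$ with constant $L$;*

*(iii) $\mu\ge0$ satisfies (2.2).*

*Then, for every trajectory of (2.1) and every $t\ge0$,*
$$\sup_{\tau\ge t}\sigma^2(\tau)+\int_t^\infty\big(|\ddot x|^2+\langle\dot g,\dot x\rangle\big)\,d\tau\le C\sigma^2(t).\tag{2.5}$$

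**Proof.** The system is autonomous, so it suffices to take $t=0$. We subtract from each variable its moving average and estimate what remains. Two devices are borrowed from control theory: Step 2 is a form of the Zames–Falb inequality [13], and Step 4 is a continuation argument in the manner of [14].

*Step 1. Choice of coefficients.* There exist $q,d>0$ such that, with $b=d^2+\mu-1$,
$$\theta:=\max\left\{\frac{|b|}{q},\ \frac{|\mu+b+q^2|}{\mu+qd}\right\}<\frac2{\sqrt L}.\tag{2.6}$$
We distinguish four cases.

If $\mu=0$, take $d=1$ and $q$ small; then $\theta=q$.

If $0<\mu<1$, take $d=1-\mu$ and $q=\sqrt\mu\,d$. Then $b=-\mu d$ and $\mu+b+q^2=\mu^2+\mu d^2\le\sqrt\mu\,(\mu+qd)$, so $\theta=\sqrt\mu$.

If $\mu=1$, take $d=q$ small; then $\theta\to1$ as $q\to0$.

If $\mu=k^2$ with $k>1$, take $d=k-1$ and $q=\sqrt{2k}\,d$. Then $b=2kd$, $\mu+b+q^2=k^2(2k-1)$, and
$$\sqrt{2k}\,(\mu+qd)-(\mu+b+q^2)=k\big(k\sqrt{2k}+2-3k\big)\ge0$$
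by the inequality of means for the numbers $k\sqrt{k/2}$, $k\sqrt{k/2}$, $2$. Hence $\theta=\sqrt{2k}$.

In each case (2.2) gives (2.6).

*Step 2. Inequalities for deviations from the average.* Fix $\lambda>0$. For a locally Lipschitz curve $\xi$ with $\dot\xi\in L^2$, let $\hat\xi$ solve
$$\hat\xi'+\lambda\hat\xi=\dot\xi,\qquad\hat\xi(0)=0,$$
where the prime also denotes $d/dt$. Explicitly,
$$\hat\xi(t)=e^{-\lambda t}(\xi(t)-\xi(0))+\lambda\int_0^te^{-\lambda(t-\tau)}(\xi(t)-\xi(\tau))\,d\tau.$$
Both $\hat\xi$ and $\hat\xi'$ lie in $L^2$. Hence $(\hat\xi',h)=-(\hat\xi,\dot h)$ whenever $h,\dot h\in L^2$.

Let $\xi$ and $\eta$ be two such curves, with $\eta(t)\in\partial\Phi(\xi(t))$ for a proper convex function $\Phi$. We claim that
$$|(\hat\eta,\hat\xi')|\le\lambda(\hat\eta,\hat\xi),\qquad(\hat\eta',\hat\xi')\ge-\lambda^2(\hat\eta,\hat\xi).\tag{2.7}$$
Indeed, the quantity $\delta(t,\tau)=\Phi(\xi(t))-\Phi(\xi(\tau))-\langle\eta(\tau),\xi(t)-\xi(\tau)\rangle$ lies between $0$ and $\langle\eta(t)-\eta(\tau),\xi(t)-\xi(\tau)\rangle$. Therefore $\Phi(\xi(t))$ is locally Lipschitz with derivative $\langle\eta,\dot\xi\rangle$, and $\partial_t\delta(t,\tau)=\langle\eta(t)-\eta(\tau),\dot\xi(t)\rangle$. The nonnegative function
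$$\Psi(t)=e^{-\lambda t}\delta(t,0)+\lambda\int_0^te^{-\lambda(t-\tau)}\delta(t,\tau)\,d\tau$$
thus satisfies $\Psi(0)=0$ and $\dot\Psi+\lambda\Psi=\langle\hat\eta,\dot\xi\rangle$. Integration gives $(\hat\eta,\hat\xi'+\lambda\hat\xi)\ge0$. Since $\xi\in\partial\Phi^*(\eta)$, where $\Phi^*$ is the conjugate function, we also have $(\hat\xi,\hat\eta'+\lambda\hat\eta)\ge0$. These two inequalities are the first part of (2.7). The second part is the relation $0\le(\dot\eta,\dot\xi)=(\hat\eta',\hat\xi')+\lambda^2(\hat\eta,\hat\xi)$.

*Step 3. Proof of (2.5) for a trajectory with $\dot x\in L^2$.* In this case $\dot g,\dot y,\dot w,\dot p\in L^2$. Also $\ddot x\in L^2$, because $\ddot x=\dot w$ for $\mu=0$ and $\mu(\ddot x)'+\ddot x=\dot w$ for $\mu>0$. Put $b_1=1+b-bd/q$ and choose $\lambda$ so that
$$\lambda|b|<1,\qquad\lambda|b_1|+\lambda^2q^2<1.\tag{2.8}$$
Write $X=\hat x$, $G=\hat g$, $W=\hat w$ and $V=\dot X$. Then $\hat y=X+W$, $\hat p=-W-G$ and $V(0)=\dot x(0)$.

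By (2.3), $p$ is a subgradient at $y$ of the indicator function of $Q$. By (ii), the function $f^*-|\cdot|^2/(2L)$ is convex and has the subgradient $x-g/L$ at $g$. Thus (2.7) applies to both pairs, and together with (2.8) it yields
$$-(W+G,\,X+W)-b\,(W+G,\,V+\dot W)\ge0,$$
$$(G,\,X-G/L)+b_1(G,V)+q^2(\dot G,\,V-\dot G/L)\ge0.$$
Here we used $(G,\dot G)=0$. Add these inequalities. The terms $(G,X)$ cancel, and integration by parts gives
$$(W,X)+\|W\|^2+b(W,V)+\frac{\|G\|^2+q^2\|\dot G\|^2}{L}\le-(G,W)+(b_1-b)(G,V)+b(\dot G,W)+q^2(\dot G,V).\tag{2.9}$$

The function
$$\zeta=\mu\dot V+V-W=w-W-\lambda(\mu V+X)$$
satisfies $\dot\zeta=-\lambda\zeta$ and $\zeta(0)=w(0)-\lambda\mu\dot x(0)$, whence $\|\zeta\|\le C\sigma(0)$. Substitute $W=\mu\dot V+V-\zeta$ into (2.9) and use the identities
$$(\dot V,X)=-\|V\|^2,\qquad(V,X)=0,\qquad\lambda(\zeta,X)=(\zeta,V),$$
$$2(\dot V,V)=-|\dot x(0)|^2,\qquad(G,\dot V)=-(\dot G,V).$$
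Put $M_1^2=d^2\|V\|^2+\mu^2\|\dot V\|^2$ and $M_2^2=\|G\|^2+q^2\|\dot G\|^2$. Since $1-\mu+b=d^2$, the result is
$$M_1^2+M_2^2/L\le B+C\sigma(0)\big(\sigma(0)+M_1+M_2\big),\tag{2.10}$$
where
$$B=-\frac{bd}{q}(G,V)+(\mu+b+q^2)(\dot G,V)+b\mu(\dot G,\dot V).$$

Define $r_1,r_2$ by $r_2-r_1=b/q$ and $r_1+r_2=(\mu+b+q^2)/(\mu+qd)$. Then $|r_1|+|r_2|=\theta$ and
$$B=r_1(q\dot G+G,\ dV-\mu\dot V)+r_2(q\dot G-G,\ dV+\mu\dot V).$$
As $\|q\dot G\pm G\|=M_2$ and $\|dV\pm\mu\dot V\|\le M_1+C\sigma(0)$, we get $B\le\theta M_2(M_1+C\sigma(0))$. By (2.6), the form $M_1^2-\theta M_1M_2+M_2^2/L$ is positive definite. Hence (2.10) implies $M_1+M_2\le C\sigma(0)$. Since $\dot g=\dot G+\lambda G$ and $\ddot x=\dot V+\lambda V$, it follows that
$$\|\dot g\|+\mu\|\ddot x\|\le C\sigma(0).\tag{2.11}$$

The second relation in (2.4) reads $\langle\dot w+\dot g,\dot x+\dot w\rangle\le0$. With $\dot x=w-\mu\ddot x$, it gives
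$$\frac d{dt}|w|^2+|\dot w|^2+2\langle\dot g,\dot x\rangle\le|\mu\ddot x-\dot g|^2.$$
By (2.11), each of $\sup|w|^2$, $\|\dot w\|^2$ and $(\dot g,\dot x)$ is at most $C\sigma^2(0)$. For $\mu=0$ this is (2.5). For $\mu>0$ we add (2.11) and the bound $|\dot x|\le|\dot x(0)|+\sup|w|$, which follows from $\mu\ddot x+\dot x=w$.

*Step 4. Strongly convex functions.* Let $f$ be strongly convex with constant $\ell$, let $x^*$ be the solution, and put $g^*=\nabla f(x^*)$. We show that $\dot x\in L^2$ on every trajectory. Inequality (2.3) and the optimality of $x^*$ give
$$\langle w+g-g^*,\,x-x^*+w\rangle\le0.\tag{2.12}$$
Hence $\ell|x-x^*|\le(1+L)|w|$. Also $|w|\le(2+L)|x-x^*|$, so $\sigma$ is equivalent to the norm of the phase vector $(x-x^*,\dot x)$.

For small $\mu$ we use the computation of [1]. Put $\varphi=\frac12|x-x^*|^2+f(x)-f(x^*)-\langle g^*,x-x^*\rangle\ge0$. Then (2.12) implies
$$\frac d{dt}\big(\mu\dot\varphi+\varphi+\mu|\dot x|^2\big)+(1-\mu-\mu L)|\dot x|^2\le0.$$
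If $\mu(1+L)<1$, then $\dot x\in L^2$, since otherwise $\mu\dot\varphi+\varphi\to-\infty$, which is incompatible with $\varphi\ge0$. This settles, in particular, the case $\mu=0$.

Now let $\mu_0>0$ satisfy (2.2). Then so does every $\mu\in(0,\mu_0]$. Keeping $f$ and $Q$ fixed, let $I$ be the set of $\mu\in(0,\mu_0]$ for which $\dot x\in L^2$ on all trajectories. We have seen that $I\ne\emptyset$.

The set $I$ is closed in $(0,\mu_0]$. Indeed, let $\mu_j\in I$ and $\mu_j\to\mu>0$. Inequalities (2.6) and (2.8) are strict, so the numbers $q,d,\lambda$ chosen for $\mu$ also serve for $\mu_j$ with large $j$, and Step 3 gives (2.5) with a common constant. For fixed initial data, $x_j$ and $\dot x_j$ converge uniformly on bounded intervals, while $\ddot x_j$ and $\dot g_j$ converge weakly in $L^2$ there. Thus (2.5) holds for $\mu$. Since $\langle\dot g,\dot x\rangle\ge\ell|\dot x|^2$, we get $\mu\in I$.

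The set $I$ is also open in $(0,\mu_0]$. If $\mu\in I$, then (2.5) and strong convexity give
$$T\sigma^2(T)\le C\int_0^T\sigma^2dt\le C(1+\ell^{-1})\sigma^2(0).$$
So there is a time $T$ over which the norm of every phase vector is reduced by a factor of at least 4. For $\mu'$ near $\mu$, the phase vector fields are uniformly Lipschitz and differ by at most $C|\mu'-\mu|$ times this norm. By Gronwall's inequality, the reduction factor for $\mu'$ is at least 2. All trajectories then decay exponentially, and $\mu'\in I$.

Consequently $I=(0,\mu_0]$, and (2.5) holds with the constant of Step 3, which does not depend on $\ell$.

*Step 5. The general case.* Fix $L'>L$ for which (2.2) still holds. Apply Step 4 to $f+\varepsilon|\cdot|^2/2$ with $0<\varepsilon<L'-L$, keeping the initial data. Then let $\varepsilon\to0$, passing to the limit on bounded intervals as above. This completes the proof.

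## 3. RATE OF CONVERGENCE

We now draw the consequences of (2.5), first in an arbitrary Hilbert space and then in $R^n$.

**Theorem 2.** *Under the conditions of Theorem 1, $f(y(t))\to\inf_Qf$ as $t\to\infty$. Suppose in addition that there is a solution $x^*$, and put $R=\operatorname{dist}(x(0),X^*)+|\dot x(0)|$. Then:*

*(a) $x(t)$ converges weakly to a solution, $\sigma(t)=o(1/t)$, and*
$$\int_0^\infty(1+t)\sigma^2dt\le CR^2,\qquad\sigma(t)\le\frac{CR}{1+t},\qquad0\le f(y(t))-f(x^*)\le CR\,\sigma(t);$$

*(b) if $H$ has finite dimension $n$, then the trajectory has finite length, and in fact*
$$\int_0^\infty\sigma\,dt\le C\,\Lambda_nR,$$
*where $\Lambda_n$ depends only on $n$;*

*(c) if $f(z)-f(x^*)\ge\ell\operatorname{dist}^2(z,X^*)$ on $Q$ for some $\ell>0$, then $x(t)$ converges in norm at an exponential rate.*

**Proof.** Put $s(t)=\sup_{\tau\ge t}\sigma(\tau)$. This function is nonincreasing, and $\sigma\le s\le C\sigma$ by Theorem 1. Also put
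$$U=x+\mu\dot x,\qquad D=f(y)-f(x)-\langle g,w\rangle.$$
Then $\dot U=w$, $|U-y|\le C\sigma$, and $0\le D\le L|w|^2/2$. Convexity gives $f(z)\ge f(y)-D+\langle g,z-y\rangle$, so by (2.3)
$$f(z)\ge f(y)+\langle\dot U,y-z\rangle-D\quad\text{for all }z\in Q.\tag{3.1}$$

By the first relation in (2.4), $(f(y)-D)'=-\langle w,\dot y\rangle+\langle\dot g,w\rangle$. Equivalently,
$$\frac d{dt}\Big(f(y)-D+\frac12|w|^2-\frac\mu2|\dot x|^2\Big)+|w|^2=\mu^2|\ddot x|^2+\langle\dot g,\dot x\rangle+\mu\langle\dot g,\ddot x\rangle.$$
(The first three terms in parentheses form the forward-backward envelope; see [8].) From (2.4) and (2.5) we obtain, for $t\le r$,
$$\Big|f(y(r))-f(y(t))+\int_t^r|\dot U|^2d\tau\Big|\le Cs^2(t).\tag{3.2}$$
Since $s^2\le C(|w|^2+|\ddot x|^2)$, another use of (2.5) gives
$$f(y(r))-f(y(t))\le-c\int_t^rs^2d\tau+Cs^2(t).\tag{3.3}$$

If $f(y(t))$ is unbounded below, it tends to $-\infty$ by (3.3). Otherwise (3.3) shows that $\int_0^\infty s^2d\tau<\infty$, that $s\to0$, and that $f(y(t))$ has a limit. For $z\in Q$, (3.1) gives $\frac12(|U-z|^2)'\le f(z)-f(y)+Cs^2$, so this limit cannot exceed $f(z)$. The first assertion follows.

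Now let $t_1\le t_2$, and let $z$ be either a solution or a point $U(r)$ with $r\ge t_2$. Use (3.1) at the point $z$ in the first case and at $y(r)$ in the second. For $t\in[t_1,t_2]$, replacing $y(t)$ by $U(t)$ and $y(r)$ by $U(r)$ changes the inner product by at most $Cs^2(t)$. So in both cases (3.3) yields
$$\langle\dot U(t),U(t)-z\rangle\le-c\int_t^{t_2}s^2d\tau+Cs^2(t).$$
Integrating, we find constants $c_0,K>0$, depending only on $\mu$ and $L$, such that
$$|U(t_2)-z|^2-|U(t_1)-z|^2\le c_0\int_{t_1}^{t_2}\big(K-(\tau-t_1)\big)s^2(\tau)\,d\tau.\tag{3.4}$$

*Statement (a).* We have $s(0)\le CR$. In (3.4) take $t_1=0$ and let $z$ be the solution nearest to $x(0)$. We get
$$|U(t_2)-z|\le CR,\qquad\int_0^{t_2}(\tau-K)s^2d\tau\le CR^2.$$
Hence $\int_0^\infty(1+\tau)s^2d\tau\le CR^2$. The pointwise estimates of $\sigma$ follow from $\frac38t^2s^2(t)\le\int_{t/2}^t\tau s^2d\tau$. The estimate of the goal function follows from (3.1), which gives $f(y)-f(z)\le|w|\,|y-z|+D$.

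For any $z\in X^*$, the right-hand side of (3.4) is at most $c_0K^2s^2(t_1)$, which tends to zero. So $|U(t)-z|$ has a limit, and the same is true of $|x(t)-z|$. Every weak cluster point of $x(t)$ is one of $y(t)\in Q$, and is a solution by weak lower semicontinuity of $f$. By Opial's lemma [4, Lemma 5], these two properties imply weak convergence to a solution.

*Statement (b).* We use the following theorem of [10]. If points $z_0,z_1,\dots$ of an $n$-dimensional Euclidean space satisfy $|z_k-z_l|\le|z_i-z_l|$ whenever $i\le k\le l$, then $\sum|z_{i+1}-z_i|\le\Lambda_n\operatorname{diam}\{z_i\}$, with $\Lambda_n\ge1$ depending only on $n$.

Put $T=16K$ and $s_j=s(jT)$. Call the index $j$ *slow* if $s_{j+1}\ge s_j/2$. For a slow $j$, take $t_1=jT$ and $t_2\ge(j+1)T$ in (3.4). The integrand is nonpositive beyond $(j+1)T$, so the integral is at most
$$KTs_j^2-\tfrac12T^2s_{j+1}^2\le-KTs_j^2.$$
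Thus, for $r\ge t_2\ge(j+1)T$,
$$|U(t_2)-U(r)|^2\le|U(jT)-U(r)|^2-c_0KTs_j^2.\tag{3.5}$$
Let $j_0<j_1<\cdots$ be the slow indices and put $z_i=U(j_iT)$. By (3.5), these points satisfy the hypothesis of the quoted theorem, and $s_{j_i}\le C|z_{i+1}-z_i|$. Their diameter is at most $CR$. A last slow index, if there is one, contributes at most $s_0$. Therefore $\sum_is_{j_i}\le C\Lambda_nR$.

For every $j$ we have $s_{j+1}\le s_j$, and $s_{j+1}\le s_j/2$ unless $j$ is slow. Summing these inequalities gives $\sum_js_j\le2s_0+\sum_is_{j_i}$. It remains to note that $\int_0^\infty\sigma\,dt\le T\sum_js_j$.

*Statement (c).* Let $R(t)=\operatorname{dist}(x(t),X^*)+|\dot x(t)|$, so that $R(t)\le\operatorname{dist}(y(t),X^*)+\sigma(t)$. Statement (a), applied from the time $t$, and the growth condition give
$$R(t+T)\le C\big((\ell T)^{-1/2}+T^{-1}\big)R(t)\quad\text{for all }T>0.$$
For large $T$ the factor is at most $1/2$. Since $s(t)\le CR(t)$, the velocity decays exponentially. This completes the proof.

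Statement (c) gives exponential convergence without the strong convexity assumed in [1, Theorem 5].

In [1, Theorem 4] the bound $|\nabla^2f|\le N$ is assumed only on a closed convex set containing the trajectory. The rate $o(1/t)$ and the finiteness of the length hold in that setting too. Indeed, the trajectory converges there to some $x^*$, and $|\nabla^2f|\le L$ in a ball about $x^*$, with $L>N$ still satisfying (1.3). On the concentric ball of one third the radius, the usual argument gives
$$f(z_1)\ge f(z_2)+\langle\nabla f(z_2),z_1-z_2\rangle+|\nabla f(z_1)-\nabla f(z_2)|^2/(2L).$$
By [15], values and gradients satisfying this inequality on a set extend to a convex function with $L$-Lipschitz gradient on the whole space. Theorem 2, applied to the extension, covers the tail of the trajectory.

The next theorem shows that statements (a) and (b) describe exactly how slow the method can be. The examples are modeled on those given in [12] for the gradient flow.

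**Theorem 3.** *Let $\mu$ and $L$ satisfy (2.2), and let $\psi:[0,\infty)\to(0,\infty)$ be nonincreasing. A solvable problem satisfying (i) and (ii) and having a trajectory with $\sigma(t)\ge\psi(t)$ for all $t\ge0$ exists*

*(a) in some finite-dimensional space if and only if $\int_0^\infty\psi\,dt<\infty$;*

*(b) in some Hilbert space if and only if $\int_0^\infty t\psi^2dt<\infty$.*

**Proof.** Necessity is contained in Theorem 2. In both examples below, $Q=H$.

For (a), let $H$ be the real line, and define $h$ and $v$ by
$$\dot h=L(\psi-h),\qquad\mu\dot v+v=h,\qquad h(0)=v(0)=\psi(0).$$
The function $h$ is an average of past values of $\psi$. Hence it is integrable, $h\ge\psi$, and $-Lh\le\dot h\le0$. In the same way, $v$ is integrable and $v\ge h$. Put $x(t)=\int_t^\infty v\,d\tau$ and define $f'(x(t))=h(t)$. Extend $f'$ by zero for $x\le0$ and by $h(0)$ for $x\ge x(0)$. Then $f'$ is nondecreasing, and it is $L$-Lipschitz because $|\dot h|\le L|\dot x|$. The point $0$ is a solution, $x(t)$ satisfies (2.1), and $|w|=h\ge\psi$.

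For (b), let $H$ be the space of square-summable sequences. Choose $0<\nu\le\min\{1,L\}$ with $\mu\nu\le1/2$. For $k\ge0$ put $\nu_k=2^{-k}\nu$ and $l_k=\nu_k-\mu\nu_k^2\in[\nu_k/2,L]$, and let
$$f(x)=\frac12\sum_kl_kx_k^2,\qquad x_k(t)=\frac{\psi(2^k-1)}{l_k}\,e^{2-\nu_kt}.$$
By the integral test, $\sum4^k\psi^2(2^k-1)<\infty$, so $x(t)$ is a trajectory in $H$. For $2^k-1\le t\le2^{k+1}-1$ we have $|w(t)|\ge l_kx_k(t)\ge\psi(t)$. This completes the proof.

## 4. COMPARISON WITH THE METHOD OF STEEPEST DESCENT

Let $F=f$ on $Q$ and $F=+\infty$ outside $Q$. Steepest descent for problem (1.1) is the differential inclusion
$$\dot u\in-\partial F(u),\qquad u(t_0)\in Q.\tag{4.1}$$
We recall the standard facts [16]. It has a unique solution, and the distance between two solutions does not increase. The right derivative $\dot u$ is the element of least norm in $-\partial F(u)$. The function $|\dot u|$ does not increase, and it tends to zero if $X^*\ne\emptyset$. Finally, $\frac d{dt}f(u)=-|\dot u|^2$ almost everywhere.

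Error estimates of optimal order for the implicit Euler discretization of (4.1) are due to Rulla [17] and to Nochetto, Savaré and Verdi [18]. We adapt their idea of balancing the error against the dissipated energy. Güler [19] used a comparison with (4.1) to study norm convergence of the proximal method.

**Theorem 4.** *Let the conditions of Theorem 1 hold. Then:*

*(a) for any trajectory of (2.1) and any $t_0\ge0$, the solution of (4.1) with $u(t_0)=y(t_0)$ satisfies*
$$\sup_{t\ge t_0}|x(t)-u(t)|^2+\int_{t_0}^\infty|\dot x-\dot u|^2dt\le C\sigma^2(t_0);\tag{4.2}$$

*(b) if $X^*\ne\emptyset$, then all trajectories of (2.1) converge in norm if and only if all solutions of (4.1) do.*

**Proof.** For (a) we may take $t_0=0$. Consider a Lipschitz curve $U$, with right derivative $\dot U$, and a continuous curve $y$ in $Q$. We say that the pair $(U,y)$ has *lag* $a$ and *size* $\rho$ if, for all $t\ge0$ and $z\in Q$,
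$$|\dot U|\le\rho,\qquad|y-U|\le\rho,\qquad\|y-U-a\dot U\|\le\rho,\tag{4.3}$$
$$f(z)\ge f(y)+\langle\dot U,y-z\rangle-\varepsilon(t),\tag{4.4}$$
$$\Big|f(y(t))-f(y(0))+\int_0^t|\dot U|^2d\tau\Big|\le\rho^2,\tag{4.5}$$
where $0\le\varepsilon\le\rho^2$ and $\int_0^\infty\varepsilon\,dt\le\rho^2$. The lag may be negative.

Take two such pairs, with lags satisfying $a_1+a_2>0$ and a common size $\rho$. Put $\Delta=U_1-U_2$ and suppose that $|\Delta(0)|\le\rho$. We claim that
$$\sup|\Delta|^2+\|\dot\Delta\|^2\le A\rho^2,\tag{4.6}$$
where $A$ denotes constants depending only on $a_1$ and $a_2$.

Adding the two inequalities (4.4), each taken at the other curve, we get $\langle\dot\Delta,y_1-y_2\rangle\le\varepsilon_1+\varepsilon_2$. By (4.3),
$$y_1-y_2=\Delta+\frac{a_1+a_2}2\dot\Delta+\frac{a_1-a_2}2(\dot U_1+\dot U_2)+\omega,\qquad\|\omega\|\le2\rho.$$
Inequalities (4.3) and (4.4) also give $|f(y_1)-f(y_2)|\le\rho|\Delta|+3\rho^2$. Hence, by (4.5),
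$$\Big|\int_0^t\langle\dot\Delta,\dot U_1+\dot U_2\rangle d\tau\Big|=\Big|\int_0^t\big(|\dot U_1|^2-|\dot U_2|^2\big)d\tau\Big|\le\rho|\Delta(t)|+9\rho^2.$$
Combining these relations, we obtain
$$\frac12|\Delta(t)|^2+\frac{a_1+a_2}2\int_0^t|\dot\Delta|^2d\tau\le A\rho^2+A\rho|\Delta(t)|+2\rho\Big(\int_0^t|\dot\Delta|^2d\tau\Big)^{1/2},$$
and (4.6) follows from Young's inequality.

We now exhibit three pairs of size $C\sigma(0)$.

The first is $(x+\mu\dot x,\,y)$, with lag $1-\mu$ and $\varepsilon=D$. Condition (4.3) follows from (2.5), because $y-U-(1-\mu)\dot U=\mu^2\ddot x$. Conditions (4.4) and (4.5) are (3.1) and (3.2). It remains to estimate the integral of $D$. Put
$$h(t)=\mu|\ddot x(t)|+\int_t^{t+1}|\ddot x|\,d\tau.$$
Then $|w(t)-\dot x(\tau)|\le h(t)$ for $\tau\in[t,t+1]$, and so $|y(t)-x(t+1)|\le h(t)$. Using the quadratic upper bound for $f$ at $x(t+1)$ and then convexity, we get $f(y(t))-f(x(t))\le\langle g(t+1),w(t)\rangle+Lh^2(t)/2$. Therefore
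$$D(t)\le\langle g(t+1)-g(t),w(t)\rangle+\frac L2h^2(t)\le\int_t^{t+1}\big(\langle\dot g,\dot x\rangle+h(t)|\dot g|\big)d\tau+\frac L2h^2(t).$$
Since $\|h\|\le(1+\mu)\|\ddot x\|$, relations (2.4) and (2.5) give $\int_0^\infty D\,dt\le C\sigma^2(0)$.

The second pair is $(u,u)$, with lag $0$ and $\varepsilon=0$. The set $\partial F(y(0))$ contains the vector $\nabla f(y(0))+p(0)$, whose norm is at most $(1+L)\sigma(0)$. Hence $|\dot u|\le(1+L)\sigma(0)$, and the other conditions follow from the facts recalled above.

The third pair has lag $a=1+\mu$ and $\varepsilon=0$. Let $F_a(v)=\min_z\{F(z)+|z-v|^2/(2a)\}$ be the Moreau envelope, and let
$$\dot v=-\nabla F_a(v),\qquad v(0)=y(0).$$
The pair is $(v,\,v+a\dot v)$. The standard properties of the envelope [16] give
$$-\dot v\in\partial F(v+a\dot v),\qquad F_a(v)=f(v+a\dot v)+\frac a2|\dot v|^2,\qquad|\dot v(t)|\le|\dot v(0)|\le|\dot u(0)|.$$
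Together with $\frac d{dt}F_a(v)=-|\dot v|^2$, these imply (4.3)–(4.5).

The lag of the third pair has a positive sum with each of the other two lags. Apply (4.6) twice and use the triangle inequality. This gives (4.2) with $x+\mu\dot x$ in place of $x$, and the difference is covered by (2.5). Statement (a) follows.

We turn to (b). Suppose that all solutions of (4.1) converge in norm. Then (4.2) gives $\limsup_{t,r\to\infty}|x(t)-x(r)|\le C\sigma(t_0)$ for every $t_0$. Since $\sigma(t_0)\to0$ by Theorem 2, the trajectory converges in norm.

Conversely, let $u$ solve (4.1), and start a trajectory of (2.1) from $x(t_0)=u(t_0)$, with zero velocity if $\mu>0$. The vector $-\dot u-\nabla f(u)$ is normal to $Q$ at $u$, so that $u=\pi_Q(u-\dot u-\nabla f(u))$. Since $\pi_Q$ is nonexpansive, $|w(t_0)|\le|\dot u(t_0)|$. By (4.2) and the nonexpansiveness of (4.1),
$$\sup_{t\ge t_0}|x(t)-u(t)|\le C|\dot u(t_0)|.\tag{4.7}$$
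The right-hand side tends to zero as $t_0\to\infty$. So if every such trajectory converges in norm, then $u$ does too. This completes the proof.

By statement (b), under the conditions of Theorem 1 the second-order method converges in norm whenever $f$ is even and $Q=-Q$, or $X^*$ has an interior point, because steepest descent does so in these cases [16, 20].

Finally, let us write (4.7) in the original variables. Fix $\beta$, $\mu$ and a step $\alpha_0$ satisfying (1.3). Let the trajectory of (1.2) start at $x^0\in Q$, from rest if $\mu>0$, and let $u$ be the steepest descent curve of $f$ on $Q$ with $u(0)=x^0$. Then, for $0<\alpha\le\alpha_0$,
$$\sup_{t\ge0}|x(t)-u(\alpha t/\beta)|\le C\alpha\,|\nabla f(x^0)|,$$
where $C$ depends only on $\mu/\beta^2$ and $\alpha_0L$. Thus the method approximates steepest descent to first order in the step on the whole half-line, independently of the dimension and of the set $Q$. Condition (1.3) is sufficient for all these conclusions; we do not claim that it is necessary.

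## LITERATURE CITED

1. A.S. Antipin, Differential Equations, 30, No. 9, 1365–1375 (1994).
2. F. Alvarez, SIAM J. Control Optim., 38, 1102–1119 (2000).
3. H. Attouch and F. Alvarez, The Heavy Ball with Friction Dynamical System for Convex Constrained Minimization Problems. In: Lecture Notes in Econom. and Math. Systems, 481, Berlin, 25–35 (2000).
4. R.I. Boţ and E.R. Csetnek, SIAM J. Control Optim., 54, 1423–1443 (2016); arXiv:1503.04652.
5. J. Bolte, J. Optim. Theory Appl., 119, 235–259 (2003).
6. E.R. Csetnek, Continuous Dynamics Related to Monotone Inclusions and Non-Smooth Optimization Problems, arXiv:2007.00460 (2020).
7. R.I. Boţ, E.R. Csetnek, and S.C. László, J. Evol. Equ., 18, 1291–1318 (2018).
8. I.K. Ozaslan and M.R. Jovanović, Accelerated Forward-Backward and Douglas-Rachford Splitting Dynamics, arXiv:2407.20620 (2024).
9. P. Manselli and C. Pucci, Geom. Dedicata, 38, 211–227 (1991).
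10. A. Daniilidis, G. David, E. Durand-Cartagena, and A. Lemenant, J. Geom. Anal., 25, 1211–1239 (2015).
11. A. Böhm and A. Daniilidis, J. Convex Anal., 29, 119–128 (2022).
12. J.W. Siegel and S. Wojtowytsch, A Qualitative Difference between Gradient Flows of Convex Functions in Finite- and Infinite-Dimensional Hilbert Spaces, arXiv:2310.17610 (2023).
13. G. Zames and P.L. Falb, SIAM J. Control, 6, 89–108 (1968).
14. A. Megretski and A. Rantzer, IEEE Trans. Automat. Control, 42, 819–830 (1997).
15. D. Azagra, E. Le Gruyer, and C. Mudarra, J. Funct. Anal., 274, 3003–3032 (2018).
16. H. Brézis, Opérateurs Maximaux Monotones et Semi-Groupes de Contractions dans les Espaces de Hilbert, Amsterdam (1973).
17. J. Rulla, SIAM J. Numer. Anal., 33, 68–87 (1996).
18. R.H. Nochetto, G. Savaré, and C. Verdi, Comm. Pure Appl. Math., 53, 525–589 (2000).
19. O. Güler, SIAM J. Control Optim., 29, 403–419 (1991).
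20. R.E. Bruck, J. Funct. Anal., 18, 15–26 (1975).
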